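# The Number of Latent Variables in Sum-Product Network Decompilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decompiling a *sum-product network* (SPN) into a *Bayesian network* (BN) turns sum nodes into *latent variables* (LVs). The algorithm SPN2BN of Butz, Oliveira, and Peharz saves LVs by letting several sum nodes share one, but it still needs an LV for every distinct scope. We determine how far such sharing can be taken, subject to the requirement that the choice made at each sum node can be read from a single LV.

Consider complete and decomposable SPNs over $n$ variables in which no path contains two sum nodes of the same scope. In the worst case, the optimal number of LVs is $(1+o(1))\,n\log_2 n$, whereas SPN2BN can use $2^n-1$. With at most $n^c$ scopes, for fixed $c\ge 2$, the worst-case optimum drops to $(1+o(1))\,n\ln n$. We also find the leading constant for every intermediate number of scopes, and when up to $h$ sum nodes on a path may share a scope.

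The main step is a new lower bound. It shows that the chromatic number of the non-crossing graph on the subsets of an $n$-set is $(1+o(1))\,n\log_2 n$, closing the gap between $n\ln n$ and $n\log_2 n$ left by Linial, Saks, and Statter in 2006.

## 1 Introduction

SPNs (Poon and Domingos, 2011) offer tractable inference, but the structure of a large SPN is difficult to read. Decompilation addresses this by describing the SPN as a BN whose LVs record the choices made at sum nodes. Such a description is most useful when it has few LVs.

Zhao et al. (2015) and Peharz et al. (2017) introduce one LV per sum node. The algorithm SPN2BN of Butz et al. (2019) introduces one per *sum-region*, a group of sum nodes with equal scope and equal sum-depth. Zhang et al. (2025) obtain linearly many LVs when the SPN is structured-decomposable. All of these methods keep sum nodes of different scopes apart. Hence they use quadratically many LVs on the circuit of a context-free grammar, where they apply, and up to exponentially many in general.

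In this paper, we find the best that any grouping of sum nodes can achieve in the worst case. We keep the feature common to the above methods: each sum node has one LV whose state tells which child was chosen. Suppose that the sum nodes have at most $s$ distinct scopes, where $n^2\le s\le 2^n$, and that at most $h$ sum nodes on any path share a scope. Write $\ell=\log_2 s$ and $\lambda=1+1/h$. We prove that the worst-case optimal number of LVs is

$$
n\log_\lambda \ell+hn\ln(n/\ell)\ \pm\ O\big(hn(\log\log n)^2\big). \tag{1}
$$

The upper bound is attained by an algorithm running in expected polynomial time. The lower bound holds whatever the edges of the BN and the numbers of states of its LVs. Only LVs are counted, and we do not claim to minimize edges or table sizes.

The question leads to the *non-crossing graph* $\mathrm{NC}_n$, in which two nonempty subsets of $\{1,\dots,n\}$ are adjacent if they are nested or disjoint. Linial et al. (2006) proved that

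$$
n(\ln n-O(1))\le\chi(\mathrm{NC}_n)\le n(\lceil\log_2 n\rceil-1).
$$

Gaster et al. (2018) study the corresponding graph on bipartitions in connection with curves on surfaces. Thus, for $h=1$, the order $n\log n$ follows from earlier work once the link to decompilation is made. To our knowledge, the leading constant was not known. We prove that the upper bound is asymptotically tight, and we determine the dependence on $s$ and $h$.

For example, consider the SPN that mixes all binary parses of four variables. It has a sum node for each of the spans $12$, $23$, $34$, $123$, $234$, and $1234$, so SPN2BN introduces six LVs. No parse contains both $12$ and $23$, and none contains both $123$ and $234$. Each of these pairs can share an LV, leaving four. Every parse visits only three sum nodes, yet three LVs do not suffice. The root needs its own LV, and consecutive spans in the odd cycle $12,123,23,234,34$ occur together in some parse.

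## 2 Sum-Product Networks and Non-Crossing Sets

This section fixes notation and states the extremal result that we use. Write $[n]=\{1,\dots,n\}$. Throughout, $h\ge1$ is an integer and $\lambda=1+1/h$. Since $\lambda^h\ge2$, we have $\log_\lambda y\le h\log_2y$ for $y\ge1$. All constants in $O(\cdot)$ are absolute.

**Definition 1** (Poon and Domingos, 2011). An *SPN* over finite-state variables $\mathbf X=\{X_1,\dots,X_n\}$ is a rooted directed acyclic graph of leaves, products, and sums. A leaf is a distribution over one variable. A product multiplies its children. A sum node $S$ mixes its children $C\in Ch(S)$ with normalized weights $w_{S,C}$.

The *scope* $sc(S)\subseteq[n]$ of a node indexes the variables below it, and the root has scope $[n]$. All our SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). We assume that weights are positive and that every sum has at least two children. This can be arranged by removing edges of weight zero and bypassing sums with one child.

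An *induced tree* is obtained by starting at the root and keeping all children of each product reached and one child of each sum reached. Choosing these children independently, according to the weights, gives a random induced tree $T$. It has one leaf per variable, and sampling these leaves gives the distribution of the SPN (Zhao et al., 2016). Paths in an induced tree branch only at products, which gives the following property.

$(*)$ Two distinct nodes of an induced tree either have disjoint scopes, or one is an ancestor of the other.

**Definition 2.** The *sum scopes* of an SPN are the distinct scopes of its sum nodes. Its *stack height* is the largest number of sum nodes of equal scope on a directed path.

The stack height is at most 1 when no sum has a sum child and every product has at least two children.

**Definition 3.** Two sets are *non-crossing* if they are nested or disjoint. An *$h$-fold coloring* of a family $\mathcal F$ of nonempty sets gives $h$ distinct colors to each member, so that distinct non-crossing members share no color. The least possible number of colors is $\chi_h(\mathcal F)$. We write $\chi_h(n)$ when $\mathcal F$ consists of all nonempty subsets of $[n]$.

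Thus $\chi_1(n)=\chi(\mathrm{NC}_n)$. The sets having a given color form an *intersecting antichain*: any two meet, and none contains another.

Intersecting families of small sets nearly have a common point. Building on Dinur and Friedgut (2009), Kupavskii (2018) proved the following statement with an unspecified constant in place of 36.

**Theorem 4** (Frankl and Wang, 2023, Theorem 1.6). *Let $k\ge2$ and $m>36k$. For every intersecting family of $k$-subsets of $[m]$, some point of $[m]$ lies in all but at most $\binom{m-3}{k-2}$ of its members.*

## 3 Parsimonious Decompilation

Some condition on the LVs is needed for their number to be meaningful, since a single LV could list all induced trees as its states. We use the usual reading of a sum node, in which each child corresponds to one state of an LV.

**Definition 5.** A random variable $Z$, jointly distributed with $T$, *represents* a sum node $S$ if there is an injective map $\varphi_S$ from $Ch(S)$ to the states of $Z$ such that, almost surely, $Z=\varphi_S(C)$ whenever $T$ contains the edge $(S,C)$. A set $\mathbf Z$ of LVs *covers* an SPN $\mathcal S$ if every sum node is represented by a member of $\mathbf Z$. The least size of a covering set is $\mathrm{lv}(\mathcal S)$.

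**Example 1.** One LV per sum node gives a covering set. So does one LV per sum-region. Indeed, sum-depth increases along paths, so by $(*)$ an induced tree contains at most one node of a region, and the LV can record the index of the child chosen there. This covering set, used by SPN2BN, has at least one member per sum scope.

To build smaller covering sets, together with a BN, we label the sum nodes.

**Definition 6.** An *ordered grouping* is a map $g$ from the sum nodes to a linearly ordered set of labels such that:

1. $g(S)>g(S')$ whenever $S$ is a proper ancestor of $S'$;
2. sum nodes with equal labels have intersecting scopes.

Suppose that the stack height is at most $h$. Let $d(S)\in[h]$ be the largest number of sum nodes of scope $sc(S)$ on a path starting at $S$. The *rank* of $S$ is

$$
\rho(S)=h(|sc(S)|-1)+d(S).
$$

Then $1\le\rho(S)\le h|sc(S)|$, and a sum node has larger rank than every sum node below it.

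Algorithm 1 processes the ranks in rounds and labels each node with a point of its scope. For large scopes, it takes this point from a sample $Q$ of the variables. Its parameters $L\in[n]$, $Q\subseteq[n]$, and $\sigma\in(0,1]$ must satisfy

$$
|A\cap Q|\ge\sigma|A|\quad\text{for every sum scope }A\text{ with }|A|>L. \tag{2}
$$

This condition is vacuous when $L=n$.

**Algorithm 1: Grouping Sum Nodes**

1. Set $a=1$ and $r=1$.
2. While $a\le hn$:
   - If $a\le hL$, set $(Q_r,\sigma_r)=([n],1)$. Otherwise, set $(Q_r,\sigma_r)=(Q,\sigma)$.
   - Set $b=a+\lceil\sigma_ra/h\rceil$.
   - For every sum node $S$ with $a\le\rho(S)<b$, set $g(S)=(r,i)$, where $i$ is the $(b-\rho(S))$-th largest point of $sc(S)\cap Q_r$.
   - Set $a=b$ and increase $r$ by one.
3. Return $g$, with the labels ordered lexicographically.

For $h=1$ and $L=n$, this is the coloring rule of Gaster et al. (2018). The ranks and the sample $Q$ extend it to the other cases of (1). For $h=1$, a label depends only on the scope, so the algorithm never uses more labels than SPN2BN uses LVs.

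**Example 2.** Let $h=1$ and $L=n\ge6$. The second round treats the scopes of sizes two and three. Both $\{1,2,5\}$ and $\{5,6\}$ receive the label $(2,5)$. The subset $\{2,5\}$ of the former receives the smaller label $(2,2)$.

## 4 Theoretical Foundation

We begin by analyzing Algorithm 1. We then prove the lower bound for the non-crossing graph, and finally transfer it to SPNs.

### 4.1 On Parsimonious Decompilation

**Lemma 7.** *Given an ordered grouping with $N$ labels, one can construct in polynomial time a BN over $\mathbf X$ and $N$ covering LVs whose marginal on $\mathbf X$ is the distribution of the SPN. Its conditional distributions are given as decision lists.*

**Proof.** By $(*)$ and Definition 6, an induced tree contains at most one sum node with a given label $\gamma$. Let $Z_\gamma$ be the edge chosen by $T$ at that node, or $\bot$ if there is no such node. These LVs cover the SPN.

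Say that a sum edge $(S,C)$ *calls* a sum or leaf $V$ if there is a path from $C$ to $V$, possibly of length zero, on which every node except $V$ is a product. Say that $V$ is *called initially* if there is such a path from the root. Then $V$ lies in $T$ exactly when it is called initially or by a sum edge of $T$.

The parents of $Z_\gamma$ are the LVs having a state that calls a node labeled $\gamma$. Their labels exceed $\gamma$, so there is no cycle. If a node $S$ labeled $\gamma$ is called, initially or by the state of a parent, then $Z_\gamma$ takes the value $(S,C)$ with probability $w_{S,C}$. Otherwise, it takes the value $\bot$.

Likewise, the parents of $X_i$ are the LVs having a state that calls a leaf over $X_i$, and $X_i$ is drawn from the leaf that is called. Configurations calling several nodes with one label, or not exactly one leaf over $X_i$, never arise and can be treated arbitrarily.

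Sampling the LVs in decreasing order of label is exactly the top-down sampling of $T$, because all sum ancestors of a node are processed before it. The BN therefore has the required distribution. Each decision list needs one rule per call, and a sum edge calls at most $n$ nodes. ∎

The graph of this BN is an independence-map (I-map) of the joint distribution. Deleting redundant edges makes it a minimal I-map with the same LVs, although we make no claim about the cost of that step.

**Theorem 8.** *Let $\mathcal S$ be an SPN over $n$ variables with stack height at most $h$.*

1. *An ordered grouping with at most $n(h+\lceil\log_\lambda n\rceil)$ labels can be found in deterministic polynomial time.*
2. *Suppose that $n$ is sufficiently large and $\mathcal S$ has at most $s$ sum scopes, where $n^2\le s\le2^n$. Put $\ell=\log_2s$. An ordered grouping with at most*
$$
n\log_\lambda\ell+hn\ln(n/\ell)+O(hn\log\log n)
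$$
*labels can be found in expected polynomial time.*

*Here time is measured in terms of $h$ and the size of $\mathcal S$.*

**Proof.** We first check that Algorithm 1 is well defined under (2). A node $S$ treated in round $r$ has $|sc(S)|\ge a/h$, which exceeds $L$ when $a>hL$. Hence

$$
|sc(S)\cap Q_r|\ge\lceil\sigma_ra/h\rceil=b-a\ge b-\rho(S)\ge1,
$$

and the required point exists.

Nodes labeled $(r,i)$ all have $i$ in their scopes. Next, let $S$ be a proper ancestor of $S'$, so that $\rho(S)>\rho(S')$. If the two nodes are treated in different rounds, then $g(S)>g(S')$. Otherwise, put $j=b-\rho(S)$ and $j'=b-\rho(S')>j$. Since $sc(S)\supseteq sc(S')$, the $j$-th largest point of $sc(S)\cap Q_r$ is at least the $j$-th largest point of $sc(S')\cap Q_r$, which exceeds the $j'$-th largest. Again $g(S)>g(S')$. Thus $g$ is an ordered grouping.

We now count labels. Each round with $a\le hL$ uses at most $n$ labels, increases $a$ by at least one, and multiplies it by at least $\lambda$. There are therefore at most $h+\lceil\log_\lambda L\rceil$ such rounds. Each later round uses at most $|Q|$ labels and multiplies $a$ by at least $1+\sigma/h$. The total is at most

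$$
n\big(h+\lceil\log_\lambda L\rceil\big)+|Q|\left\lceil\frac{\ln(n/L)}{\ln(1+\sigma/h)}\right\rceil. \tag{3}
$$

Taking $L=n$ proves the first claim.

For the second, put

$$
\varepsilon=1/\ln n,\qquad\sigma=(1-\varepsilon)\varepsilon,\qquad L=\min\{n,\lceil2\varepsilon^{-3}\ln(4s)\rceil\}.
$$

Include each point in $Q$ independently with probability $\varepsilon$. By the Chernoff bounds, a given scope $A$ with $|A|>L$ violates (2) with probability at most $\exp(-\varepsilon^3|A|/2)\le1/(4s)$. Also, $|Q|>(1+\varepsilon)\varepsilon n$ has probability at most $\exp(-\varepsilon^3n/3)\le1/4$. We resample until neither failure occurs, which takes at most two trials in expectation.

Since $1/\ln(1+y)\le1/y+1$ for $y>0$, the second term of (3) is at most

$$
(1+\varepsilon)\varepsilon n\big((h/\sigma+1)\ln(n/L)+1\big)=hn\ln(n/L)+O(hn).
$$

Finally, $\ell\le L=O(\ell\ln^3n)$. Substituting in (3) gives the claim. ∎

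### 4.2 Coloring the Non-Crossing Graph

Every label of Algorithm 1 has a point common to all its scopes. An arbitrary color class need not have one. The next lemma shows that, inside a sparse random set, it usually does.

Let $R_q$ be a random subset of $[n]$ containing each point independently with probability $q$. A set *captures* a family if it contains a member of that family.

**Lemma 9.** *Let $\mathcal G$ be an intersecting family of nonempty subsets of $[n]$, and let $0<q_0<1/36$. There is a point $i\in[n]$ such that*

$$
\Pr[R_q\setminus\{i\}\text{ captures }\mathcal G]\le q^2\qquad\text{for all }q\in\{q_0,q_0^2,q_0^4,q_0^8,\dots\}.
$$

**Proof.** We use the standard passage from uniform families to product measures. For large $m>n$, put $k=\lfloor q_0m\rfloor$, and let $K$ be a uniformly random $k$-subset of $[m]$. The $k$-sets capturing $\mathcal G$ form an intersecting family. Theorem 4 gives a point $i_m\in[m]$ with

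$$
\Pr[i_m\notin K\text{ and }K\text{ captures }\mathcal G]\le\binom{m-3}{k-2}\Big/\binom mk.
$$

As $m\to\infty$, the right side tends to $q_0^2(1-q_0)$. The memberships in $K$ of any $n+1$ points tend to independent events of probability $q_0$.

Pass to a subsequence on which either $i_m$ is a fixed point $i\in[n]$, or always $i_m>n$. In the first case, the left side tends to $(1-q_0)\Pr[R_{q_0}\setminus\{i\}\text{ captures }\mathcal G]$. In the second, it tends to $(1-q_0)\Pr[R_{q_0}\text{ captures }\mathcal G]$, and any $i$ will do. This proves the claim for $q_0$.

The set $R_{q^2}\setminus\{i\}$ is distributed as the intersection of two independent copies of $R_q\setminus\{i\}$. If the intersection captures $\mathcal G$, both copies do. Hence the claim for $q$ implies the claim for $q^2$, with the same $i$. ∎

The next lemma is the source of the base $\lambda$. Its proof descends a chain of sets, always discarding a point with the most unused colors. A similar adversary gives the $\log_2n$ lower bound for online assignment of Azar et al. (1995).

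**Lemma 10.** *Fix an $h$-fold coloring of the nonempty subsets of $[n]$, and disjoint sets $P,U\subseteq[n]$. Call $P\cup V$ a* middle set *if $V\subseteq U$ and $|V|\ge2$. Suppose that all but at most $W$ of the colors occurring on middle sets are* anchored, *meaning that the color has been assigned a point of $U$ lying in every middle set of that color. If $t_i$ colors are anchored at $i$, then*

$$
\sum_{i\in U}\lambda^{-t_i}\le2+W/h.
$$

**Proof.** We may assume $|U|\ge2$. Start with $V=U$ and counters $c_i=t_i$. We track the potential

$$
\Phi=\sum_{i\in V}\lambda^{-c_i}.
$$

Let $M_0=\max_it_i$. In step $k=1,\dots,|U|-1$, inspect the $h$ colors of $P\cup V$. For each anchored one, decrease the counter of its anchor by one. This anchor belongs to $V$. Then let $M_k$ be the largest counter in $V$, and delete from $V$ a point attaining it.

The inspected sets form a strictly decreasing chain, so no color is met twice. Consequently, all counters stay nonnegative. Moreover, if $w_k$ colors in step $k$ are not anchored, then $\sum_kw_k\le W$.

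During step $k$, every counter in $V$ is at most $M_{k-1}$. Decreasing a counter from $c$ to $c-1$ therefore raises $\Phi$ by

$$
(\lambda-1)\lambda^{-c}\ge\lambda^{-M_{k-1}}/h.
$$

The deletion lowers $\Phi$ by $\lambda^{-M_k}$. So the net change in step $k$ is at least

$$
(1-w_k/h)\lambda^{-M_{k-1}}-\lambda^{-M_k}\ \ge\ \lambda^{-M_{k-1}}-\lambda^{-M_k}-w_k/h.
$$

Summing over the steps, the total change is at least $-1-W/h$. At the end one point remains, so $\Phi\le1$. The initial potential was thus at most $2+W/h$. ∎

We cannot apply Lemma 10 once to all of $[n]$, since too many colors might lack anchors. Instead, we apply it between random sets of densities $q^2$ and $q$, for a sequence of values of $q$. The antichain property ensures that each color is charged at most once in total.

**Theorem 11.** *For all $h\ge1$ and $n\ge37$,*

$$
\chi_h(n)\ \ge\ n\log_\lambda\frac n{1369}-n(\log_2\log_2n)\log_\lambda(4+4\log_2n).
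$$

*In particular, $\chi_h(n)\ge n\log_\lambda n-O(hn(\log\log n)^2)$.*

**Proof.** Fix an $h$-fold coloring with $N$ colors. We may assume $N\le n\log_\lambda n\le hn\log_2n$. Put $D=1+\log_2n$.

Let $J\ge0$ be the largest integer with $n^{2^{-J}}\ge37$. Define $q_0=n^{-2^{-J}}$ and $q_{j+1}=q_j^2$. Then

$$
1/1369<q_0\le1/37,\qquad q_J=1/n,\qquad J\le\log_2\log_2n.
$$

Let $\mathcal G_\gamma$ be the family of sets with color $\gamma$, and let $i_\gamma$ be the point that Lemma 9 gives for $\mathcal G_\gamma$ and $q_0$. Define

$$
f_\gamma(q)=\Pr[R_q\cup\{i_\gamma\}\text{ captures }\mathcal G_\gamma].
$$

We claim that, for each $q\in\{q_0,\dots,q_{J-1}\}$,

$$
\sum_\gamma\big(f_\gamma(q)-f_\gamma(q^2)\big)\ \ge\ n\log_\lambda\frac1{4Dq}. \tag{4}
$$

To prove this, draw independent uniform numbers $u_1,\dots,u_n\in[0,1]$, and set

$$
P=\{i:u_i\le q^2\},\qquad R=\{i:u_i\le q\},\qquad U=R\setminus P.
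$$

Thus $\mathbb E|U|=(q-q^2)n$.

*Few colors lack anchors.* Call $\gamma$ *free* if $i_\gamma\in P$ or if $R\setminus\{i_\gamma\}$ captures $\mathcal G_\gamma$. By Lemma 9, this has probability at most $2q^2$. Let $W$ be the number of free colors. Since $q^2n\ge1$,

$$
\mathbb E[2+W/h]\le2+2Nq^2/h\le2Dq^2n. \tag{5}
$$

Suppose that $\gamma$ is not free and occurs on a middle set. Every middle set of color $\gamma$ is contained in $R$, so it must contain $i_\gamma$. As $i_\gamma\notin P$, we have $i_\gamma\in U$. Anchor $\gamma$ at $i_\gamma$. Lemma 10 now applies. Let $\tau=\sum_{i\in U}t_i$ be the number of anchored colors.

*Many colors are anchored.* For $x>0$, the inequality $\ln y\le y-1$ with $y=\lambda^{-t_i}/x$ gives

$$
t_i\ln\lambda\ge1+\ln(1/x)-\lambda^{-t_i}/x.
$$

Sum over $i\in U$, apply Lemma 10, and take expectations. By (5),

$$
\mathbb E[\tau]\ln\lambda\ge(q-q^2)n\big(1+\ln(1/x)\big)-2Dq^2n/x.
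$$

Choose $x=4Dq$. The subtracted term is then $qn/2\le(q-q^2)n$, so

$$
\mathbb E[\tau]\ge(q-q^2)\,n\log_\lambda\frac1{4Dq}. \tag{6}
$$

*Each color is rarely anchored.* Suppose that $\gamma$ is anchored, and let $A$ be a middle set of color $\gamma$. Then $i_\gamma\in U$ and

$$
P\cup\{i_\gamma\}\subsetneq A\subseteq R,
$$

where the first inclusion is strict because $|A\setminus P|\ge2$. Hence $R\cup\{i_\gamma\}$ captures $\mathcal G_\gamma$. On the other hand, $P\cup\{i_\gamma\}$ does not, because $\mathcal G_\gamma$ is an antichain containing $A$.

Since $P\subseteq R$, the event that $R\cup\{i_\gamma\}$ captures $\mathcal G_\gamma$ and $P\cup\{i_\gamma\}$ does not has probability $f_\gamma(q)-f_\gamma(q^2)$. It does not depend on $u_{i_\gamma}$, so it is independent of the event $i_\gamma\in U$. Therefore,

$$
\mathbb E[\tau]\le(q-q^2)\sum_\gamma\big(f_\gamma(q)-f_\gamma(q^2)\big).
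$$

Together with (6), this proves (4).

Finally, sum (4) over $q_0,\dots,q_{J-1}$. For each color, the left side telescopes to $f_\gamma(q_0)-f_\gamma(q_J)\le1$. On the right side,

$$
\prod_{j<J}\frac1{q_j}=\prod_{j<J}\frac{q_j}{q_{j+1}}=q_0n.
$$

We obtain $N\ge n\log_\lambda(q_0n)-nJ\log_\lambda(4D)$, which implies the theorem. ∎

Combining the case $h=1$ with the upper bound of Linial et al. (2006) determines the leading constant in their problem.

**Corollary 12.** $\chi(\mathrm{NC}_n)=n\log_2n-O(n(\log\log n)^2)$.

### 4.3 Coloring and Decompilation

We now construct SPNs for which every covering set yields a coloring. The first step is that sum nodes sharing an LV must exclude each other.

**Lemma 13.** *If one LV represents two distinct sum nodes, then no induced tree contains both.*

**Proof.** Suppose that $Z$ represents $S$ and $S'$, and that an induced tree $T_1$ contains both. Name them so that $S$ is not below $S'$ in $T_1$. Choose a different child at $S'$ and continue arbitrarily below it, obtaining an induced tree $T_2$. The edge chosen at $S$ is unchanged, and both trees have positive probability. Since $Z$ represents $S$, it takes the same value on $T_1$ and $T_2$. Since it represents $S'$, it takes different values. This is a contradiction. ∎

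**Lemma 14.** *Let $\mathcal F$ be a family of nonempty subsets of $[n]$ with $[n]\in\mathcal F$. There is an SPN $\mathcal S$ over $n$ binary variables, with sum scopes $\mathcal F$, stack height $h$, and $O((n+h)|\mathcal F|^3)$ edges, such that $\mathrm{lv}(\mathcal S)\ge\chi_h(\mathcal F)$.*

**Proof.** For each $A\in\mathcal F$, create sum nodes $S_{A,1},\dots,S_{A,h}$. For every collection of at most two disjoint members of $\mathcal F$ that are proper subsets of $A$, create a product of scope $A$. Its children are the nodes $S_{B,h}$ for $B$ in the collection, and one leaf for each remaining variable of $A$. For the empty collection, create two such products, with different leaves.

The children of $S_{A,j}$ are all these products, together with $S_{A,j-1}$ if $j>1$. The root is $S_{[n],h}$, and the weights are uniform. This SPN is complete and decomposable, and has the stated scopes, height, and size.

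From the root, one can reach $S_{A,h}$ and then descend through $S_{A,h-1},\dots,S_{A,1}$. If $B\subsetneq A$, one can continue through the product for $\{B\}$ and visit all sum nodes of scope $B$. If $A$ and $B$ are disjoint, the product for $\{A,B\}$ below the root leads to both stacks.

Thus, for non-crossing $A$ and $B$, some induced tree contains all sum nodes with these scopes. Given a covering set, assign to each sum node an LV representing it. By Lemma 13, the LVs assigned to $S_{A,1},\dots,S_{A,h}$, taken as the colors of $A$, form an $h$-fold coloring of $\mathcal F$. ∎

We can now prove (1). The hard family combines arbitrary subsets of short blocks with long intervals. Weighting an interval by the reciprocal of its length is a known device; compare the clique-cover bounds for polygon-circle graphs of Kostochka and Kratochvíl (1997). The additional point here is that the two parts of the family can share almost no colors.

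**Theorem 15.** *Let $n$ be sufficiently large, $h\ge1$, and $n^2\le s\le2^n$. Put $\ell=\log_2s$. Among SPNs over $n$ variables with at most $s$ sum scopes and stack height at most $h$, the maximum of $\mathrm{lv}(\mathcal S)$ is*

$$
n\log_\lambda\ell+hn\ln(n/\ell)\ \pm\ O\big(hn(\log\log n)^2\big).
$$

*The lower bound holds for an SPN over binary variables with $O((n+h)s^3)$ edges.*

**Proof.** The upper bound follows from Lemma 7 and Theorem 8.

For the lower bound, put $M=\lfloor\ell/2\rfloor$, so that $\lfloor\log_2n\rfloor\le M\le n/2$. Partition $[n]$ into blocks of consecutive points, each of size between $M/2$ and $M$. Let $\mathcal F$ consist of all intervals of $[n]$ and all nonempty subsets of individual blocks. Since $n\le\sqrt s$ and $2^M\le\sqrt s$,

$$
|\mathcal F|\le\frac{n(n+1)}2+\frac{2n}M2^M\le\frac{3s}4+\frac{2s}M\le s.
$$

By Lemma 14, it suffices to bound $\chi_h(\mathcal F)$ from below.

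Take an $h$-fold coloring of $\mathcal F$ with $N$ colors. Call a color *local* if it occurs on a subset of a block, and let $N_1$ be the number of local colors. Subsets of different blocks are disjoint and so share no color. Applying Theorem 11 to each block gives

$$
N_1\ge n\log_\lambda\ell-O\big(hn(\log\log n)^2\big). \tag{7}
$$

Put $k_0=\lceil2M\ln n\rceil$. Call an interval $I$ *long* if $|I|\ge k_0$, and give it weight $1/|I|$. The total weight of the long intervals is

$$
\sum_{k=k_0}^n\frac{n-k+1}k\ge n\ln(n/k_0)-n.
$$

This inequality also holds if $k_0>n$, when the sum is empty. Define the *load* of a color to be the total weight of its long intervals.

Every color has load at most 1. Indeed, its long intervals $[a_1,b_1],\dots,[a_t,b_t]$ form an intersecting antichain, so they can be ordered with

$$
a_1<\dots<a_t\le b_1<\dots<b_t.
$$

The $j$-th interval contains $a_j,\dots,a_t,b_1,\dots,b_j$, among which are at least $t$ distinct points. Each of the $t$ weights is therefore at most $1/t$.

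A local color has load at most $1/\ln n$. To see this, suppose that it occurs on a subset $A$ of a block $B$. A long interval of that color differs from $A$, so it meets $A$ without containing it. It therefore has an endpoint in $B$. Intervals in an antichain have distinct left endpoints and distinct right endpoints, so there are at most $2M$ such intervals. Their total weight is at most $2M/k_0\le1/\ln n$.

Each long interval contributes to the loads of $h$ colors. Hence

$$
(N-N_1)+N_1/\ln n\ge hn\ln(n/k_0)-hn,
$$

that is,

$$
N\ge(1-1/\ln n)N_1+hn\ln(n/k_0)-hn.
$$

Now substitute (7). Since $(n\log_\lambda\ell)/\ln n=O(hn)$ and $\ln k_0=\ln\ell+O(\log\log n)$, the stated lower bound follows. ∎

**Corollary 16.** *For SPNs over $n$ variables with stack height at most 1, the worst-case optimal number of covering LVs is:*

1. *$(1+o(1))\,n\ln n$, with at most $n^c$ sum scopes, for fixed $c\ge2$;*
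2. *$(1+o(1))\,n\big(\alpha\log_2n+(1-\alpha)\ln n\big)$, with at most $2^{n^\alpha}$ sum scopes, for fixed $0<\alpha<1$;*
3. *$(1+o(1))\,n\log_2n$, with no restriction on the number of scopes.*

In comparison, SPN2BN introduces at least $|\mathcal F|$ LVs on the SPN of Lemma 14. This is $n(n+1)/2$ when $\mathcal F$ consists of the intervals, and $2^n-1$ when it consists of all nonempty sets.

## 5 Conclusion

We have determined, including the leading constant, the worst-case number of LVs needed when the choice at every sum node must be readable from one LV. For stack height 1, sharing LVs across scopes reduces the possibly exponential count of SPN2BN to $n\log_2n+O(n)$, and to $(1+o(1))\,n\ln n$ for SPNs of polynomial size. No grouping improves either leading constant in the worst case. The same lower bound determines the chromatic number of the non-crossing graph asymptotically.

The smaller set of LVs may come with larger state spaces and parent sets, and we do not claim that our construction recovers the moral closure as SPN2BN is designed to do. It remains open whether the error term in Corollary 12 can be reduced to $O(n)$.

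## References

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2):221–237, 1995.

C. J. Butz, J. S. Oliveira, and R. Peharz. Sum-product network decompilation. arXiv:1912.10092, 2019.

I. Dinur and E. Friedgut. Intersecting families are essentially contained in juntas. *Combinatorics, Probability and Computing*, 18:107–122, 2009.

P. Frankl and J. Wang. Improved bounds on the maximum diversity of intersecting families. arXiv:2304.11089, 2023.

J. Gaster, J. E. Greene, and N. G. Vlamis. Coloring curves on surfaces. *Forum of Mathematics, Sigma*, 6, 2018. arXiv:1608.01589.

A. Kostochka and J. Kratochvíl. Covering and coloring polygon-circle graphs. *Discrete Mathematics*, 163:299–305, 1997.

A. Kupavskii. Diversity of uniform intersecting families. *European Journal of Combinatorics*, 74:39–47, 2018. arXiv:1709.02829.

N. Linial, M. Saks, and D. Statter. The non-crossing graph. *Electronic Journal of Combinatorics*, 13(1):N2, 2006.

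R. Peharz, R. Gens, F. Pernkopf, and P. Domingos. On the latent variable interpretation in sum-product networks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39(10):2030–2044, 2017.

H. Poon and P. Domingos. Sum-product networks: A new deep architecture. In *Proceedings of the Twenty-Seventh Conference on Uncertainty in Artificial Intelligence*, pages 337–346, 2011.

H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. In *Proceedings of the Twenty-Eighth International Conference on Artificial Intelligence and Statistics*, 2025. arXiv:2411.12256.

H. Zhao, M. Melibari, and P. Poupart. On the relationship between sum-product networks and Bayesian networks. In *Proceedings of the Thirty-Second International Conference on Machine Learning*, pages 116–124, 2015.

H. Zhao, P. Poupart, and G. Gordon. A unified approach for learning the parameters of sum-product networks. In *Advances in Neural Information Processing Systems 29*, 2016.
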